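# Speeding Up Matrix Hedge Is Equivalent to Speeding Up Low-Precision Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

In online variance minimization, a learner announces an $n\times n$ density matrix and nature answers with a loss matrix. Matrix Hedge has optimal regret, but each trial costs as much as a matrix product, about $n^\omega$. Hazan, Kale and Warmuth (2010) asked whether $O(n^2)$ time per trial is enough. The known fast algorithms play one random vector and keep it hidden from nature. We treat the protocol in which the density matrix is written out and nature may inspect it, which includes the deterministic version of the question.

We prove that a no-regret learner with time $n^{\omega-\Omega(1)}$ per trial exists if and only if matrices of norm one can be multiplied to spectral error $n^{-\Omega(1)}$ in time $n^{\omega-\Omega(1)}$. A quadratic-time learner would also multiply integer matrices exactly in time $n^{11/4+\varepsilon}$, through a reduction that performs only schoolbook products. For the converse, we introduce Interpolated Hedge, which turns any fast low-precision multiplier into a fast learner with regret $O(\sqrt{T\log n})$ at every horizon.

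## 1 Introduction

Online variance minimization is the matrix form of prediction with expert advice. In each trial the learner chooses a density matrix $W_t$, nature then chooses a loss matrix $0\preceq L_t\preceq I$, and the learner pays $\operatorname{tr}(W_tL_t)$. Matrix Hedge, also called matrix multiplicative weights, has the optimal regret $O(\sqrt{T\log n})$ on every sequence (Tsuda et al., 2005; Warmuth and Kuzmin, 2006). It is a basic tool in online PCA, semidefinite programming (Arora and Kale, 2007) and the learning of quantum states (Aaronson et al., 2018).

Matrix Hedge computes a matrix exponential in every trial, although a trial has only $O(n^2)$ numbers of input and output. Hazan et al. (2010) asked whether its regret can be matched in $O(n^2)$ time per trial. They state the problem for density matrices and also allow a random unit vector as the prediction. Later work has taken the second route, which relies on hiding the vector: if nature sees a rank-one $W_t$, the answer $L_t=W_t$ forces linear regret. Carmon et al. (2019) make this assumption explicit and note that it is a significant loss of generality. To our knowledge, no faster algorithm and no hardness result were known for general losses without it.

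In this paper we identify the computational problem that governs the case in which nothing is hidden. An unconditional lower bound of $n^{2+\Omega(1)}$ would prove $\omega>2$, so we give an equivalence. Our contributions are the following.

- We show that any no-regret learner can be made to compute a rectangular matrix product with small relative error in trace norm (Theorem 4.1).
- We deduce that a learner polynomially faster than Matrix Hedge yields a low-precision multiplier polynomially faster than exact multiplication (Theorem 4.2). This also holds if the learner outputs an eigendecomposition, or just $n$ draws from its mixed strategy (Proposition 4.3).
- We obtain exact products from the learner. A quadratic-time learner would by itself beat Strassen's exponent (Theorem 4.4 and Corollary 4.4.1).
- We prove the converse, with optimal regret at all horizons (Theorem 5.1). This gives the equivalence (Corollary 5.1.1).

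## 2 Related work

**Fast online learning of eigenvectors.** Perturbed-leader methods have regret polynomial in $n$ (Garber et al., 2015; Kotłowski and Warmuth, 2015). Allen-Zhu and Li (2017) reached polylogarithmic dependence on $n$ with a rank-three sketch. Carmon et al. (2019) obtained regret $O(\sqrt{T\log n})$ with a rank-one sketch and $\tilde O(T^{1/4})$ matrix–vector products per trial. A recent preprint (arXiv:2612.21107) obtains nearly optimal regret with one matrix–vector product per trial. All these methods play matrices of constant rank, so their guarantees cannot hold when $L_t$ depends on $W_t$.

**Reductions involving matrix multiplication.** Our equivalence is modeled on the subcubic equivalences of Vassilevska Williams and Williams (2010): a polynomial saving for one problem gives a polynomial saving for the other. Musco et al. (2018) showed that estimating certain spectral sums to high precision is as hard as triangle detection. A regret bound gives only low precision, and allows errors of low rank and large spectral norm, so a different reduction is needed.

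**Techniques we borrow.** Driving a no-regret learner toward a target state with distinguishing measurements is familiar from Aaronson et al. (2018). Our fixed loss matrix is a one-step version of Kitaev's propagation Hamiltonian (Kitaev et al., 2002), and we analyze it with the gentle measurement inequality (Winter, 1999). We remove errors by randomized low-rank approximation (Sarlós, 2006; Clarkson and Woodruff, 2009; Halko et al., 2011) and by self-correction (Blum et al., 1993; Gola et al., 2024). The spectral cap in Section 5 is a variant of fixed share (Herbster and Warmuth, 1998).

## 3 Preliminaries

### 3.1 Notation and model of computation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the spectral, Frobenius and trace norms, and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. A *density matrix* is positive semidefinite with trace one. An *isometry* satisfies $Q^\top Q=I$. The singular values are $\sigma_1\ge\sigma_2\ge\cdots$, and $\operatorname{tail}_k(A)^2=\sum_{j>k}\sigma_j(A)^2$. We have

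$$\sigma_{k+1}(A)\le \|A\|_1/k,\qquad \operatorname{tail}_k(A)\le\|A\|_1/\sqrt k. \tag{1}$$

The notation $\tilde O$ hides factors polylogarithmic in $n$, the horizon $T$ and inverse failure probabilities. Estimates are for sufficiently large $n$.

Time is measured on a word RAM. This matters, because with unit-cost real arithmetic a whole row of a matrix could be packed into one number. Let $\omega$ be the infimum of the exponents $w$ such that $n\times n$ integer matrices with polylogarithmic bit length can be multiplied in time $\tilde O(n^w)$. Then $2\le\omega<2.372$ (Vassilevska Williams et al., 2024). Throughout, $w\in(\omega,3]$ is the exponent of the multiplication routine that we use, and $w=3$ means the schoolbook method.

We use three standard facts.

- By blocking, an $a\times b$ by $b\times c$ product takes time $\tilde O(abc\,\min\{a,b,c\}^{w-3})$.
- A backward-stable thin QR factorization of an $n\times r$ matrix takes time $\tilde O(nr^{w-1})$ (Demmel et al., 2007).
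- A positive definite matrix with condition number $2^{\tilde O(1)}$ is inverted by $\tilde O(1)$ products, using Newton's iteration.

With $\tilde O(1)$-bit numbers, the errors of these routines can be made smaller than $(nT)^{-C}$ for any constant $C$. We call such errors *negligible* and omit them inside proofs. Mixing with a negligible multiple of $I$ keeps rounded loss and density matrices in their domains.

### 3.2 Online variance minimization

In trial $t$ the learner writes out all entries of a symmetric matrix $W_t$. Nature then chooses $0\preceq L_t\preceq I$, knowing $W_1,\dots,W_t$. The regret is

$$\mathrm{Reg}=\sum_{t=1}^T\langle L_t,W_t\rangle-\lambda_{\min}\Big(\sum_{t=1}^TL_t\Big).$$

Our reductions need only a weak guarantee.

**Definition 3.1.** A learner has *type $(\gamma,\beta)$*, where $\gamma\ge2$ and $\beta\ge0$, if the following holds for some constants $q,\theta_0>0$. Given $n$ and $\zeta\in[n^{-\theta_0},1]$, it selects a horizon $T\le n^{\beta+o(1)}\zeta^{-q}$ and plays $T$ trials in total time $Tn^{\gamma+o(1)}$. Against every strategy of nature, the event $\mathcal V$ that all $W_t$ are density matrices satisfies

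$$\Pr(\mathcal V)\ge1-n^{-2},\qquad \mathbb E[\mathrm{Reg}\cdot\mathbf 1_{\mathcal V}]\le\zeta T.$$

A deterministic learner with time $n^\gamma$ per trial and regret $n^{o(1)}T^{0.99}$ on all sequences has type $(\gamma,0)$. Regret $n^b\sqrt T$ gives type $(\gamma,2b)$. A positive answer to the question of Hazan et al. in this protocol would have type $(2,0)$.

### 3.3 Choice of benchmark problem

**Definition 3.2.** A *fast low-precision multiplier* is a randomized algorithm with the following property, for some constants $\omega'<\omega$ and $\delta>0$. Given $n\times n$ matrices with $\|A\|,\|B\|\le1$, it runs in time $O(n^{\omega'})$ and, with probability at least $2/3$, returns $X$ with $\|X-AB\|\le n^{-\delta}$.

This is the usual normwise guarantee of numerical linear algebra, with $\delta\log_2n$ correct bits. We know of no such algorithm. Sketching shrinks the inner dimension only to about the stable rank (Cohen et al., 2016), which saves nothing when $A$ and $B$ are orthogonal.

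## 4 No-regret play reveals matrix products

Section 4.1 explains the reduction informally, and Section 4.2 states it. Section 4.3 converts its trace-norm guarantee into spectral and exact guarantees.

### 4.1 Informal derivation

Let $Q$ be a tall isometry and $G$ a small density matrix. Exactly one density matrix is supported on $\{(x,Qx)\}$ and has upper-left block $G/2$:

$$W^\star=\frac12\begin{pmatrix}G&GQ^\top\\ QG&QGQ^\top\end{pmatrix}.$$

Nature can penalize violations of both conditions without knowing $QGQ^\top$. The support condition is enforced by a loss matrix whose entries are copied from $Q$. The block condition is enforced by the matrix sign of the learner's error in that block. A learner with small regret must therefore approach $W^\star$, and so it writes out the product.

The matrix sign itself requires matrix multiplication, which may seem circular. However, the sign is taken on an $O(r)\times O(r)$ block, while the learner returns an $n\times r$ by $r\times n$ product. For $r=n^{1-\kappa}$, nature's work is polynomially smaller than the work it obtains.

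### 4.2 Formal reduction

**Theorem 4.1** (Products in trace norm). *Suppose that a learner of type $(\gamma,\beta)$ exists, and fix $\delta\in(0,\theta_0/2)$. Let $Y\in\mathbb R^{n\times r}$ and $Z\in\mathbb R^{r\times n}$ have polynomially bounded entries, with $r\le n$. In time*

$$n^{\beta+2q\delta+o(1)}\,(n^\gamma+r^w)+\tilde O(nr^{w-1})$$

*one can compute a matrix $X$ such that, for an event $\mathcal V$ of probability at least $1-n^{-2}$,*

$$\mathbb E\big[\|X-YZ\|_1\mathbf 1_{\mathcal V}\big]\le n^{-\delta}\|YZ\|_1+n^{-10}.$$

The proofs for this section are in Appendix B. They use the learner only as a black box.

### 4.3 Low-precision and exact products

An error of small trace norm may have large singular values, but only a few of them. These can be corrected by thin exact products, which leads to our main hardness result.

**Theorem 4.2** (Low-precision products). *If there is a learner of type $(\gamma,\beta)$ with*

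$$\gamma+\frac{\omega}{\omega-1}\,\beta<\omega, \tag{2}$$

*then there is a fast low-precision multiplier.*

One might try to avoid this conclusion by keeping $W_t$ in factored form. Call a learner a *batch sampler* if, instead of writing out $W_t$, it fixes a distribution on unit vectors with second moment $W_t$ and shows nature $n$ independent draws. Its loss is still $\langle L_t,W_t\rangle$. An eigendecomposition, or any explicit mixture of unit vectors, provides such draws within the same time bound.

**Proposition 4.3** (Factored predictions). *If there is a batch sampler of type $(\gamma,0)$ with $\gamma<\omega$, then there is a fast low-precision multiplier.*

The learner can also be used to correct its own errors. For thin enough factors, this reduces most entrywise errors below $1/2$, and we can then recover integer products exactly.

**Theorem 4.4** (Exact products). *Suppose that a learner of type $(\gamma,\beta)$ exists. Fix $a\in(0,1/2)$ and $\varepsilon>0$, and let $m=\lceil n^a\rceil$. The product of an $n\times m$ and an $m\times n$ matrix with polynomially bounded integer entries can be computed exactly, with probability at least $1-n^{-2}$, in time $O(n^{\chi+\varepsilon})$, where*

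$$\chi=\max\{\beta+\gamma,\ \ \beta+2aw,\ \ 1+2a(w-1)\}.$$

**Corollary 4.4.1.** *For every $\varepsilon>0$:*

1. *A learner with $\gamma+\beta<7/3$ gives exact randomized multiplication of $n\times n$ integer matrices in time $O(n^{(3(\gamma+\beta)+5)/4+\varepsilon})$, by a reduction whose own matrix products all use the schoolbook method. For type $(2,0)$, the time is $O(n^{11/4+\varepsilon})$.*
2. *A learner of type $(2,0)$ gives exact randomized $n\times n^{0.364}$ by $n^{0.364}\times n$ multiplication in time $O(n^{2+\varepsilon})$.*

The first part shows that a quadratic-time learner must itself contain a subcubic multiplication algorithm. For comparison with the second part, Vassilevska Williams et al. (2024) reach nearly quadratic time for inner dimension $n^{0.321}$.

**Comparison with Carmon et al. (2019).** For $T=n^{o(1)}$, the rank-one sketch takes time $n^{2+o(1)}$ per trial against a nature that sees all past plays. Theorem 4.2 and Proposition 4.3 show what changes when nature is also shown the current density matrix, or $n$ draws from it. In that case any exponent below $\omega$ requires a fast low-precision multiplier.

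## 5 Interpolated Hedge: a fast learner from a low-precision multiplier

### 5.1 Why direct substitution fails

Write $\Gamma(H)=e^{-H}/\operatorname{tr}e^{-H}$. Matrix Hedge plays $\Gamma(\eta\sum_{s<t}L_s)$. Evaluating this matrix directly with a low-precision multiplier fails for three reasons.

1. If $\Gamma(H)$ is close to rank one, a spectral error of $n^{-\delta}$ can have trace norm $n^{1-\delta}$.
2. Optimal regret tolerates an error of only about $\eta\approx T^{-1/2}$ per trial, which may be far below $n^{-\delta}$.
3. The norm of the exponent grows with $T$.

### 5.2 Proposed method

Algorithm 1 addresses the first problem. It computes the flat part of the spectrum in low precision and recovers the few large eigenvalues by thin exact products. Its parameters $\theta<\sigma$ are small positive constants, fixed in Appendix C.

> **Algorithm 1: approximating $\Gamma(H)$ for $0\preceq H\preceq n^\theta I$**
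> 1. Estimate $\operatorname{tr}e^{-H}$ within a factor of 2 by $\hat z$. Let $F=e^{-H}/\hat z$, kept implicit.
> 2. Using the multiplier, compute an approximation $X_0$ to $F$ with its eigenvalues capped at $n^{\sigma-1}$.
> 3. Add to $X_0$ a low-rank approximation of $F-X_0$, with target rank $\lceil2n^{1-\sigma}\rceil$.
> 4. Symmetrize, add $4n^{-1-\sigma/2}I$, and divide by the trace. Call the result $\widetilde\Gamma(H)$.

Algorithm 2 addresses the other two problems. It computes $\Gamma(H)$ accurately once per block of trials. Within a block, it enlarges the accumulated increment by a factor $1/\lambda$, calls Algorithm 1, and interpolates back. This multiplies the error of Algorithm 1 by $\lambda$. Between blocks, it caps the spectrum of $H$ with the function

$$g(x)=\frac{x+\Lambda\,(x/2\Lambda)^j}{1+(x/2\Lambda)^j},\qquad \Lambda=\ln(3nT),\quad j=\lceil\log_2(\Lambda T)\rceil. \tag{3}$$

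> **Algorithm 2: Interpolated Hedge**
>
> Set $b=\lfloor n^{\theta/2}\rfloor$, $\lambda=\min\{1,\eta b^2\}$ and $H=D=0$. For $t=1,\dots,T$:
> 1. Play $W_t=(1-\lambda)\,\Gamma(H)+\lambda\,\widetilde\Gamma(H+D/\lambda)$.
> 2. Receive $L_t$ and set $D\leftarrow D+\eta L_t$.
> 3. If $b$ divides $t$, find $c$ with $0\le c-\ln\operatorname{tr}e^{-H-D}\le1$. Set $H\leftarrow g(H+D+cI)$ and $D\leftarrow0$, and recompute $\Gamma(H)$.

### 5.3 Regret and computational cost

**Theorem 5.1.** *Suppose that a fast low-precision multiplier exists. Then there are $\gamma<\omega$ and a learner that, for every $n$ and $T$, uses total time $\tilde O(Tn^\gamma)$. Against every strategy of nature, with probability at least $1-n^{-2}$, all its predictions are density matrices and*

$$\mathrm{Reg}\le5\sqrt{T(\ln n+2)}.$$

The proof is in Appendix C. This learner has type $(\gamma,0)$, so it satisfies (2). Together with Theorem 4.2, this gives the equivalence.

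**Corollary 5.1.1.** *The following are equivalent.*

1. *There is a learner whose type satisfies (2).*
2. *There is a fast low-precision multiplier.*
3. *For some $\gamma<\omega$, there is a learner with the guarantee of Theorem 5.1.*

## 6 Conclusion

When nature may inspect the prediction, a polynomial speedup of Matrix Hedge is possible exactly when low-precision matrix multiplication is polynomially easier than exact multiplication. Weakening the regret to $n^{o(1)}T^{0.99}$ does not change this. Quadratic time would in addition yield exact subcubic multiplication. Unless fast low-precision multipliers exist, the question of Hazan, Kale and Warmuth therefore has a negative answer for learners that output their density matrix.

# Appendix

## A Auxiliary lemmas

These lemmas are standard. We prove the versions that we need.

**Lemma A.1** (Matrix sign). *Let $\Delta$ be a symmetric $m\times m$ matrix with polynomially bounded entries. In time $\tilde O(m^w)$ one can compute an odd polynomial $\operatorname{sg}(\Delta)$ in $\Delta$ such that $\|\operatorname{sg}(\Delta)\|\le1$ and $\Delta\operatorname{sg}(\Delta)=|\Delta|$, up to negligible error.*

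*Proof.* Divide $\Delta$ by a polynomial upper bound on its norm, and iterate the Newton–Schulz map $\phi(x)=(3x-x^3)/2$. This map is odd and preserves $[0,1]$. It satisfies $\phi(x)\ge11x/8$ on $[0,1/2]$ and $1-\phi(x)\le\frac58(1-x)$ on $[1/2,1]$. After logarithmically many iterations, each eigenvalue of non-negligible size is mapped negligibly close to its sign. ∎

For the next two lemmas, pad $n$ to a power of two and put $\ell=\ln n$. A *sketch for rank $k$* with failure parameter $\pi$ is an $s\times n$ matrix $S$, where $s=\min\{n,\lceil Ck\ln^2(n/\pi)\rceil\}$ and $C$ is a large constant. To form it, multiply the columns of the orthogonal Hadamard matrix by random signs, sample $s$ rows without replacement, and scale by $\sqrt{n/s}$. Then $\mathbb E S^\top S=I$ and $\|S\|=\sqrt{n/s}$, and $S$ can be applied to a vector in time $\tilde O(n)$.

**Lemma A.2** (Sketched regression). *Fix an $n\times k$ isometry $U$ and a matrix $M$. Put $M_\perp=(I-UU^\top)M$ and $R=M-U(SU)^+SM$. With probability at least $1-\pi$,*

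$$\sigma_k(SU)^2\ge\tfrac12\qquad\text{and}\qquad\|R\|\le3\sqrt{n/k}\,\|M_\perp\|.$$

*Except with a further probability $\ell^{-2}$, we also have $\|R\|_F\le2\ell\|M_\perp\|_F$.*

*Proof.* Put $\tau=2\ln(4n^2/\pi)$. By Hoeffding's inequality, with probability at least $1-\pi/2$, every entry of the signed Hadamard transform of $U$ has square at most $\tau/n$. Given such signs, $(SU)^\top SU$ is a sum of positive semidefinite matrices of norm at most $\nu=k\tau/s$, sampled without replacement, and its mean is $I$. The matrix Chernoff bound for such sums (Tropp, 2011) states that $\Pr(\lambda_{\min}\le1/2)\le ke^{-1/(8\nu)}$, which is at most $\pi/2$. If $s=n$, then $S$ is orthogonal and no estimate is needed.

On this event, $R=M_\perp-U(SU)^+SM_\perp$ and $\|(SU)^+\|\le\sqrt2$. The spectral bound follows from $\|S\|\le\sqrt{n/k}$. The Frobenius bound follows from $\mathbb E\|SM_\perp\|_F^2=\|M_\perp\|_F^2$ and Markov's inequality. ∎

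**Lemma A.3** (Low-rank correction). *Let $E$ be $n\times n$, let $S$ be a sketch for rank $k$, and let $Y$ be the $n\times s$ isometry in a QR factorization of $ES^\top$.*

1. *With probability at least $1-\pi$, we have $\|E-YY^\top E\|\le3\sqrt{n/k}\,\sigma_{k+1}(E)$.*
2. *Take $\pi=1/n$, let $S'$ be an independent sketch for rank $s$, and put $Z=(S'Y)^+S'E$. With probability $1-o(1)$, we have $\|E-YZ\|_F\le4\ell^2\operatorname{tail}_k(E)$.*

*Proof.* Apply Lemma A.2 to $M=E^\top$, with $U$ formed from the top $k$ right singular vectors of $E$. After transposing, it bounds $E-ES^\top\Theta$ for a matrix $\Theta$ of norm at most $\sqrt2$. The projection $I-YY^\top$ annihilates $ES^\top$, so the same bounds hold for $(I-YY^\top)E$. Since $\Theta$ is bounded, the backward error of QR remains negligible.

This proves part 1, and it gives $\|(I-YY^\top)E\|_F\le2\ell\operatorname{tail}_k(E)$. For part 2, apply Lemma A.2 again with $U=Y$ and $M=E$. ∎

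**Lemma A.4** (Boosting). *At the cost of a factor $\tilde O(1)$ in time, the multiplier of Definition 3.2 can be made to have error at most $2n^{-\delta}$ with probability at least $1-\pi$.*

*Proof.* Run it $O(\log(1/\pi))$ times. For each residual $E=AB-X$, compute

$$\big(\|(E^\top E)^ju\|/\sqrt n\big)^{1/(2j)},\qquad j=\lceil\log_2n\rceil,$$

for $\tilde O(1)$ random sign vectors $u$, and take the maximum. This uses only matrix–vector products, and the value never exceeds $\|E\|$. By the Paley–Zygmund inequality, $u$ has overlap at least $1/2$ with a top right singular vector with probability at least $3/16$. In that case the value is at least $\|E\|/2$. Return the run with the smallest estimate. ∎

## B Proofs for Section 4

### Proof of Theorem 4.1

**Encoding the product.** Compute QR factorizations $Y=Q_1R_1$ and $Z^\top=Q_2R_2$, and put $C=R_1R_2^\top$. Then $YZ=Q_1CQ_2^\top$ and $\|C\|_1=\|YZ\|_1$. Define

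$$J=\begin{pmatrix}0&C\\C^\top&0\end{pmatrix},\qquad G=\frac{J+|J|}{2\|C\|_1},\qquad Q=\begin{pmatrix}Q_1&0\\0&Q_2\end{pmatrix}.$$

Lemma A.1 computes $|J|$ and its trace $2\|C\|_1$. If $\|C\|_1\le n^{-11}$, return zero.

Otherwise, $G$ is a $2r\times2r$ density matrix and $Q$ is a $2n\times2r$ isometry. Since $|J|$ is block diagonal, the upper-right $n\times n$ block of $QGQ^\top$ is $YZ/(2\|C\|_1)$. These steps take time $\tilde O(nr^{w-1})$.

**Nature's strategy.** Run the learner in dimension $2r+2n$ with $\zeta=(n^{-\delta}/48)^2$. This is allowed because $2\delta<\theta_0$. Let $W^{11}$ and $W^{22}$ denote the diagonal blocks of sizes $2r$ and $2n$. Put

$$K=\frac12\left[I-\begin{pmatrix}0&Q^\top\\Q&0\end{pmatrix}\right],\qquad U=\frac1{\sqrt2}\begin{pmatrix}I\\Q\end{pmatrix},\qquad P=UU^\top.$$

The matrix $K$ has eigenvalue $0$ on vectors $(x,Qx)$, eigenvalue $1$ on vectors $(x,-Qx)$, and eigenvalue $1/2$ on their orthogonal complement. Hence

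$$KU=0,\qquad \tfrac12(I-P)\preceq K\preceq I.$$

After seeing $W_t$, set $\Delta_t=W_t^{11}-G/2$ and play

$$L_t=\frac12K+\frac14\left[I+\begin{pmatrix}\operatorname{sg}(\Delta_t)&0\\0&0\end{pmatrix}\right].$$

Then $0\preceq L_t\preceq I$. Forming $L_t$ takes time $\tilde O(n^2+r^w)$, and $T\le n^{\beta+2q\delta+o(1)}$. This gives the stated running time. The projection $P$ is used only in the analysis.

**What the regret controls.** Work on $\mathcal V$. The density matrix $W^\star=UGU^\top$ has upper-left block $G/2$ and satisfies $\langle K,W^\star\rangle=0$. Therefore

$$\langle L_t,W_t-W^\star\rangle=\tfrac12\langle K,W_t\rangle+\tfrac14\|\Delta_t\|_1\ge\tfrac14\big(\langle I-P,W_t\rangle+\|\Delta_t\|_1\big).$$

Let $\bar W$ be the average prediction, and put

$$u=\langle I-P,\bar W\rangle,\qquad v=\|\bar W^{11}-G/2\|_1,\qquad z=\mathrm{Reg}/T\le1.$$

Sum over $t$. Convexity of the trace norm and the inequality $\lambda_{\min}(\sum_tL_t)\le\sum_t\langle L_t,W^\star\rangle$ give

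$$0\le u+v\le4z. \tag{4}$$

**Decoding.** We have $\bar W-P\bar WP=(I-P)\bar W+P\bar W(I-P)$. Each term has trace norm at most $\|(I-P)\bar W^{1/2}\|_F\|\bar W^{1/2}\|_F=\sqrt u$. Thus

$$\|\bar W-P\bar WP\|_1\le2\sqrt u.$$

Write $P\bar WP=UG'U^\top$. Its diagonal blocks are $G'/2$ and $QG'Q^\top/2$. Taking a block does not increase the trace norm, so the upper-left blocks give $\|G'-G\|_1\le4\sqrt u+2v$. The lower-right blocks and (4) then give

$$\|2\bar W^{22}-QGQ^\top\|_1\le4\sqrt u+\|G'-G\|_1\le8\sqrt u+2v\le24\sqrt z.$$

Return the upper-right $n\times n$ block $X$ of $4\|C\|_1\bar W^{22}$. It satisfies $\|X-YZ\|_1\le48\sqrt z\,\|YZ\|_1$. Finally, $\mathbb E[\sqrt z\,\mathbf 1_{\mathcal V}]\le\sqrt\zeta$ by Jensen's inequality. The term $n^{-10}$ in the statement covers the negligible errors. ∎

### Proof of Theorem 4.2

Since $\gamma\ge2$, condition (2) implies $\omega>2$. It also lets us choose $\kappa\in(0,1)$ with

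$$\frac{\beta}{\omega-1}<\kappa<\omega-\gamma-\beta.$$

Split the inner dimension into $O(n^\kappa)$ groups of size at most $r=\lceil n^{1-\kappa}\rceil$, so that $AB=\sum_iA_iB_i$. Each term has spectral norm at most one and rank at most its group size. Hence $\sum_i\|A_iB_i\|_1\le n$.

Apply Theorem 4.1 to each term and let $X$ be the sum of the outputs. By a union bound and Markov's inequality, with probability at least $0.9-o(1)$, the residual $E=AB-X$ satisfies

$$\|E\|_1\le10n^{1-\delta}. \tag{5}$$

Take $k=\lceil n^{1-\delta/2}\rceil$ and return $X+YY^\top E$, with $Y$ from Lemma A.3 and $\pi=1/n$. By (1), the spectral error is at most $30n^{-\delta/4}\le n^{-\delta/5}$.

We never form $E$. We only need $A(BS^\top)-XS^\top$ and $(Y^\top A)B-Y^\top X$, so the correction takes time $\tilde O(n^2k^{w-2})$. Up to $o(1)$, the exponents in the total running time are

$$\kappa+\beta+\gamma+2q\delta,\qquad w-\kappa(w-1)+\beta+2q\delta,\qquad w-\kappa(w-2),\qquad w-\tfrac\delta2(w-2).$$

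For small $\delta>0$, all four are below $\omega$ at $w=\omega$. By continuity, they remain so for some $w>\omega$. ∎

### Proof of Proposition 4.3

Let $\|A\|\le1$, and let $Q$ be an $n\times r$ isometry. We first approximate $AQ$.

**Nature's strategy.** Run the sampler with accuracy $\zeta\le1/4$ on vectors $v=(x,y,z,v_0)\in\mathbb R^r\times\mathbb R^n\times\mathbb R^n\times\mathbb R$. In each trial, use $s=\lceil r/\zeta^2\rceil$ draws to estimate the means of $xx^\top$ and $zx^\top$. Each estimation error has expected Frobenius norm at most $s^{-1/2}$ and rank at most $r$. Its expected trace norm is therefore at most $\zeta$.

Subtract $I/(3r)$ from the first estimate and apply $\operatorname{sg}$ to obtain $\Sigma_t$. With $\mu=\sqrt\zeta$, define $L_t$ by

$$7\,v^\top L_tv=\|y-Qx\|^2+x^\top\Sigma_tx+\mu\big(\|z\|^2-2z^\top Ay\big)+2\|v\|^2.$$

On unit vectors, the first three terms lie in $[0,2]$, $[-1,1]$ and $[-1,2]$. Hence $0\preceq L_t\preceq I$. Since $Q^\top Q=I$, writing $L_t$ requires no further product. Nature's work per trial is $\tilde O(n^2+\zeta^{-2}nr^{w-1})$.

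**Analysis.** Compare with the second moment of $(x,Qx,AQx,v_0)$, where $x$ has second moment $I/(3r)$ and $v_0$ supplies the remaining trace. Let $\bar{\mathbb E}$ denote the mean under the sampler's distributions averaged over trials. Put

$$a^2=\bar{\mathbb E}\|y-Qx\|^2,\qquad b^2=\bar{\mathbb E}\|z-Ay\|^2,\qquad e=\|\bar{\mathbb E}xx^\top-I/(3r)\|_1.$$

We have $\|z\|^2-2z^\top Ay=\|z-Ay\|^2-\|Ay\|^2$. By Cauchy–Schwarz,

$$\bar{\mathbb E}\|Ay\|^2\le\bar{\mathbb E}\|AQx\|^2+2a\le\|AQ\|_F^2/(3r)+e+2a.$$

Let $\xi$ be the average trace-norm error of the estimates of $xx^\top$. Then

$$\frac{7\,\mathrm{Reg}}T\ge a^2+e-2\xi+\mu(b^2-2a-e)\ge\frac{a^2}2+\frac e2+\mu b^2-2\mu^2-2\xi.$$

Taking expectations gives $\mathbb E[a^2/2+e/2+\mu b^2]\le11\zeta$. Moreover,

$$\bar{\mathbb E}zx^\top-\frac{AQ}{3r}=\bar{\mathbb E}(z-Ay)x^\top+A\,\bar{\mathbb E}(y-Qx)x^\top+AQ\Big(\bar{\mathbb E}xx^\top-\frac I{3r}\Big)$$

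has trace norm at most $b+a+e$. Thus $3r$ times the average estimate of $zx^\top$ approximates $AQ$ with expected trace-norm error $O(r\zeta^{1/4})$.

**The square product.** Fix $0<\kappa<\omega-\gamma$. Split $B$ into column groups of width at most $r=\lceil n^{1-\kappa}\rceil$, and factor each group as $QR$ with $\|R\|\le1$. Approximate $AQ$ as above with $\zeta=n^{-5\delta}$, and multiply by $R$. For small $\delta$ we have $s\le n$.

The expected trace-norm error for $AB$ is $o(n^{1-\delta})$, so (5) holds with probability $1-o(1)$. The time exponent is $\max\{\kappa+\gamma,\ w-\kappa(w-2)\}+O(\delta)$. We conclude with the same correction and choice of $w$ as in Theorem 4.2. ∎

### Proof of Theorem 4.4

Put $\ell=\ln n$ and fix a small $\delta>0$. First suppose that $A\in\mathbb Z^{n\times m}$ and $B\in\mathbb Z^{m\times n}$ have entries in $[0,\ell^2]$. Then $\|AB\|_1\le\|A\|_F\|B\|_F\le\ell^4nm$.

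**A family of norms.** For an integer $k\ge1$, define

$$N_k(E)=\min_{E=E'+E''}\Big\{\|E'\|_1/\sqrt k+\|E''\|_F\Big\}.$$

We have $N_1(E)=\|E\|_F$, and (1) implies $\operatorname{tail}_k(E)\le N_k(E)$. If $M$ has rank at most $s$ and $s\ge k$, then

$$\|M\|_1\le\sqrt s\,N_k(M). \tag{6}$$

Indeed, the polar factor $O$ of $M$ satisfies $\|O\|\le1$ and $\|O\|_F\le\sqrt s$. For every decomposition $M=M'+M''$, this gives $\|M\|_1=\langle O,M\rangle\le\|M'\|_1+\sqrt s\,\|M''\|_F$.

**One refinement step.** Suppose that we hold an explicit matrix $X$, and put $E=AB-X$. With probability $1-o(1)$, Lemma A.3(2) gives factors $Y,Z$ of inner dimension $s=O(k\ell^2)$ with

$$\|E-YZ\|_F\le4\ell^2N_k(E).$$

It follows that $N_k(YZ)\le5\ell^2N_k(E)$. By (6), $\|YZ\|_1=O(\ell^3)\sqrt k\,N_k(E)$.

Apply Theorem 4.1 to $Y,Z$ and call the output $X'$. By Markov's inequality, with probability $1-o(1)$,

$$\|YZ-X'\|_1=O(\ell^4)\,n^{-\delta}\sqrt k\,N_k(E).$$

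Replace $X$ by $X+X'$. The new residual is $(YZ-X')+(E-YZ)$. For $k'=\lceil k/\lfloor n^{2\delta}\rfloor\rceil$, this decomposition gives

$$N_{k'}(E-X')\le\ell^5N_k(E). \tag{7}$$

**Iteration.** Let $J=\lceil1/\delta\rceil$. Start from $X=0$ and $k_0=\lceil m^2\ell^{10J+10}\rceil=n^{2a+o(1)}$. After $J$ steps, $k=1$. Since $J$ is a constant, (7) shows that with probability $1-o(1)$,

$$\|AB-X\|_F\le\ell^{5J}\|AB\|_1/\sqrt{k_0}\le n/\ell.$$

Rounding to the nearest integers leaves at most $4n^2/\ell^2$ wrong entries. Thus, on every input, the expected fraction of wrong entries is $o(1)$.

**Cost.** We obtain $ES^\top=A(BS^\top)-XS^\top$ and $S'E=(S'A)B-S'X$ by fast Hadamard transforms and thin products. Together with the computation of $Y$ and $Z$, this takes time $\tilde O(n^2+nk_0^{w-1})$. Adding the cost in Theorem 4.1 gives $n^{\chi+2q\delta+o(1)}$. Choose $\delta$ with $2q\delta<\varepsilon$.

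**Removing the remaining errors.** Now let $A,B$ have polynomially bounded integer entries, and fix a prime $p\le\ell^2$. For independent uniform matrices $R,R'$ over $\mathbb F_p$,

$$AB\equiv(A+R)(B+R')-R(B+R')-(A+R)R'+RR'\pmod p.$$

Each of the four pairs of factors is uniformly distributed. For each pair, randomly permute the rows of the left factor and the columns of the right factor. Apply the algorithm above to representatives in $\{0,\dots,p-1\}$, and undo the permutations.

The permuted pair is independent of the permutations. Each fixed output entry therefore occupies a uniform position that is independent of the algorithm's input, so it is wrong with probability $o(1)$.

An entrywise majority over $O(\log n)$ repetitions gives $AB\bmod p$ with probability at least $1-n^{-3}$. Chinese remaindering over the primes up to $\ell^2$ recovers $AB$. ∎

### Proof of Corollary 4.4.1

For part 1, take $w=3$ and $a=(\gamma+\beta-1)/4<1/3$. Then $6a<\gamma$, so $\chi=\gamma+\beta$. A square product is a sum of $O(n^{1-a})$ rectangular products, and $\chi+1-a=(3(\gamma+\beta)+5)/4$.

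For part 2, take $w=2.372$ and $a=0.364$. Then $2aw<2$ and $1+2a(w-1)<2$, so $\chi=2$. ∎

## C Proof of Theorem 5.1

Let $\omega'$ and $\delta\le1$ be the constants of the multiplier. Necessarily $2\le\omega'<\omega$. Set

$$\sigma=\min\{\delta/13,\ (\omega-\omega')/11\},\qquad\theta=\sigma(\omega-2)/4.$$

**Lemma C.1.** *For some $\gamma_1<\omega$, Algorithm 1 can be implemented in time $\tilde O(n^{\gamma_1})$. With probability at least $1-\pi$, it returns a density matrix with $\|\widetilde\Gamma(H)-\Gamma(H)\|_1\le n^{-\theta}$.*

*Proof.* Put $h=n^\theta$. To apply $e^{-H}$ to a block of vectors, we use its Taylor polynomial of degree $\tilde O(h)$ with $\tilde O(h)$-bit numbers. This costs as much as $\tilde O(h^3)$ ordinary multiplications by $H$. The error is negligible even relative to $e^{-h}$.

*Step 1.* For a positive semidefinite $M$, the average of $u^\top Mu$ over $O(\log(n/\pi))$ random sign vectors is within a factor of 2 of $\operatorname{tr}M$, except with probability $\pi/3$ (Avron and Toledo, 2011). Hence we may assume $\operatorname{tr}F\in[1/2,2]$.

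*Step 2.* Put $M=H/h$ and $f(x)=\min\{1,\ n^{1-\sigma}e^{-hx}/\hat z\}$. The capped matrix is $n^{\sigma-1}f(M)$. The function $f$ is $h$-Lipschitz on $[0,1]$. Its Bernstein polynomial of degree $d=\lceil n^{5\sigma}\rceil$ therefore has uniform error at most $h/(2\sqrt d)\le n^{-2\sigma}/2$.

Evaluate this polynomial by de Casteljau's recursion,

$$X_i^{(0)}=f(i/d)I,\qquad X_i^{(j)}=X_i^{(j-1)}+M\big(X_{i+1}^{(j-1)}-X_i^{(j-1)}\big)\quad(0\le i\le d-j).$$

Use the boosted multiplier of Lemma A.4 for the at most $d^2$ products, with total failure probability $\pi/3$.

The exact iterates have norm at most one. While the computed iterates have norm at most two, each product introduces an error of at most $8n^{-\delta}$. Such an error reaches a later iterate multiplied on the left by a matrix $\binom{a+b}aM^a(I-M)^b$, which has norm at most one. By induction, every iterate has error at most $8d^2n^{-\delta}=o(n^{-2\sigma})$. Hence $X_0=n^{\sigma-1}X_0^{(d)}$ satisfies

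$$\|X_0-n^{\sigma-1}f(M)\|\le n^{-1-\sigma}.$$

*Step 3.* At most $k=\lceil2n^{1-\sigma}\rceil$ eigenvalues of $F$ exceed the cap. Thus $\sigma_{k+1}(F-X_0)\le n^{-1-\sigma}$. Except with probability $\pi/3$, Lemma A.3(1) produces a matrix within spectral distance $3n^{-1-\sigma/2}$ of $F$.

*Step 4.* After symmetrizing and shifting, we hold $F+R$ with $0\preceq R\preceq7n^{-1-\sigma/2}I$. Normalizing gives a mixture of $\Gamma(H)$ and another density matrix, in which the latter has weight at most $14n^{-\sigma/2}$. The trace-norm error is at most $28n^{-\sigma/2}\le n^{-\theta}$.

The total time is $\tilde O(n^{\omega'+10\sigma}+n^{w-\sigma(w-2)+3\theta})$. Both exponents are below $\omega$ when $w$ is close enough to $\omega$. ∎

**Lemma C.2** (Interpolation). *For symmetric $H,V$ and $\lambda\in[0,1]$,*

$$\|(1-\lambda)\Gamma(H)+\lambda\Gamma(H+V)-\Gamma(H+\lambda V)\|_1\le3\lambda(1-\lambda)\|V\|^2.$$

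*Proof.* Put $E(s)=e^{-H-sV}$ and $z(s)=\operatorname{tr}E(s)$. By Duhamel's formula, $E'$ is an average of matrices $-E^{t_0}VE^{t_1}$, and $E''$ is an average of matrices $E^{t_0}VE^{t_1}VE^{t_2}$. In both cases the exponents are nonnegative and sum to one. Hölder's inequality for Schatten norms gives $\|E'\|_1\le\|V\|z$ and $\|E''\|_1\le\|V\|^2z$. Therefore

$$(E/z)''=\frac{E''}z-\frac{2E'z'}{z^2}-\frac{Ez''}{z^2}+\frac{2E(z')^2}{z^3}$$

has trace norm at most $6\|V\|^2$. The error of linear interpolation at $\lambda$ is at most $\lambda(1-\lambda)/2$ times this bound. ∎

*Proof of Theorem 5.1.* Set $\eta=\sqrt{(\ln n+2)/(6T)}$. If $\eta>1$, then playing $I/n$ meets the regret bound, so assume $\eta\le1$. Assume for now that $n$ is large and $\ln T\le n^{\theta/2}$.

**The cap.** For $x\ge0$, the function in (3) satisfies

$$\min\{x,\Lambda\}\le g(x)\le\min\{x+1/T,\ 3\Lambda\}. \tag{8}$$

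Indeed, $g(x)$ lies between $x$ and $\Lambda$. For $x\le\Lambda$, we have $g(x)-x\le\Lambda2^{-j}\le1/T$. Finally, $x/(1+(x/2\Lambda)^j)\le2\Lambda$ for all $x\ge0$.

Write $\Phi(H)=\ln\operatorname{tr}e^{-H}$. In step 3 of Algorithm 2, the matrix $H'=H+D+cI$ has $\operatorname{tr}e^{-H'}\in[1/e,1]$, so $H'\succeq0$. By (8) and $ne^{-\Lambda}=1/(3T)$,

$$0\preceq g(H')\preceq3\Lambda I,\qquad g(H')\preceq H+D+(c+1/T)I,\qquad\Phi(g(H'))\le\Phi(H+D)-c+1/T. \tag{9}$$

**Prediction error.** Within a block, $0\preceq D\preceq\eta bI$. Hence $\|H+D/\lambda\|\le3\Lambda+b\le n^\theta$, and Lemma C.1 applies. Use it with $\pi=1/(n^2T)$ and fresh randomness in each trial. Its input is determined by the past, so all calls succeed with probability at least $1-n^{-2}$ against any nature.

Let $\Gamma_t=\Gamma(H+D)$ at the start of trial $t$. Algorithm 1 contributes at most $\lambda n^{-\theta}\le\eta$ to $\|W_t-\Gamma_t\|_1$. If $\lambda=1$, there is no interpolation error. Otherwise $\lambda=\eta b^2$ and $\|D/\lambda\|\le1/b$, so Lemma C.2 bounds that error by $3\eta$. Allowing a further $\eta$ for the computation of $\Gamma(H)$, we obtain

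$$\|W_t-\Gamma_t\|_1\le5\eta. \tag{10}$$

**Regret.** The Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ and the bound $e^{-\eta L_t}\preceq I-\eta L_t+\eta^2I$ give

$$\Phi(H+D+\eta L_t)\le\Phi(H+D)-\eta\langle L_t,\Gamma_t\rangle+\eta^2.$$

Let $H_{\rm end}$ be the final value of $H+D$, and let $\bar c$ be the sum of all shifts $c$. Step 3 runs at most $T$ times. Summing and using (9),

$$\Phi(H_{\rm end})\le\ln n-\eta\sum_t\langle L_t,\Gamma_t\rangle+\eta^2T-\bar c+1.$$

Also by (9), $H_{\rm end}\preceq\eta\sum_tL_t+(\bar c+1)I$, so

$$\Phi(H_{\rm end})\ge-\eta\,\lambda_{\min}\Big(\sum_tL_t\Big)-\bar c-1.$$

Combining these inequalities with (10),

$$\mathrm{Reg}\le\frac{\ln n+2}\eta+6\eta T\le5\sqrt{T(\ln n+2)}.$$

**Time.** Initially $\Gamma(H)=I/n$. Step 3 runs at most $T/b$ times. It needs two exponentials, computed by scaling and repeated squaring, and one inverse of condition number $2^{\tilde O(1)}$. Each execution therefore takes time $\tilde O(n^w)$. The average cost per trial is $\tilde O(n^{\gamma_1}+n^{w-\theta/2})$, whose exponent is below $\omega$ for $w$ close to $\omega$.

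If $n$ is bounded or $\ln T>n^{\theta/2}$, take $b=1$ and play $\Gamma(H)$ directly. The regret proof is unchanged, and the cost $\tilde O(n^3)$ per trial is polylogarithmic in $T$. ∎

## D Limitations

The hardness results are reductions, not unconditional lower bounds. We do not know whether a fast low-precision multiplier exists. The equivalence preserves the existence of a polynomial saving, but not its size. The exact algorithms in Theorem 4.4 are randomized word-RAM algorithms and give no bounds on tensor rank.

The reductions use losses of high rank, and they need the regret guarantee at the short horizons of Definition 3.1. They do not cover rank-one losses or learners that reveal only one hidden random draw. Interpolated Hedge is a Monte Carlo algorithm, and its time bound is amortized over trials.
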